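# Hierarchical models: How far diagonal local proposal variances can accelerate RWM-within-Gibbs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stationary RWM-within-Gibbs sampler is studied when a block of $n$ components is accepted or rejected as a whole, using a Gaussian proposal whose diagonal covariance is an arbitrary function of arbitrary mixing components. Efficiency is measured by the squared jumps of smooth, compactly supported functions of the components. An upper bound is proved for every target; it involves only the tails of the marginal distributions.

For i.i.d. components with a continuous, positive, symmetric and unimodal density, a sampler with $n$ binary mixing components is then constructed. It converges to a driftless diffusion in $o(n)$ iterations, with acceptance rate 0.234. The optimal efficiency, which is of constant order under the usual tuning, is shown to be of order $n^{1/(\nu+2)}$ for Student-$t_\nu$ components. For rapidly decaying tails it is found with its exact constant. For normal components and exactly sampled mixing components, the largest possible spectral gap is asymptotic to an identified multiple of $\sqrt{\log n}/n$.

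*Keywords:* efficiency, Fisher information, inhomogeneous proposal variances, lower bound, optimal scaling, spectral gap

## 1. Introduction

In a random walk Metropolis (RWM) step within a Gibbs sampler, the proposal variance of one block may depend on the other blocks without any Hastings correction. Bédard [3] exploits this for hierarchical models in which $n$ components are i.i.d. given finitely many mixing components. The best local variance is inversely proportional to the conditional Fisher information, and it yields an acceptance rate of 0.234. The components then move on a time scale of $n$ iterations, as with a fixed variance.

Section 7 of [3] goes on to give each component its own local variance. It proposes a rule for location and scale families, and leaves open whether optimal scaling results extend further. Nothing in the validity of the sampler restricts the number of mixing components, or the way in which the variances depend on them. This paper asks how much can be gained from that freedom.

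The answer is governed by the tails of the target. Suppose that the components are marginally i.i.d. with a continuous, positive, symmetric and unimodal density $f$, and let $r_n$ solve
$$n f(r_n)=r_n . \tag{1}$$
If $\int_x^\infty f=O(xf(x))$, the best efficiency over all mixing components and all diagonal local variances has exact order $r_n$ (Corollary 7). Under the tuning of [3] it stays bounded. The available gain is thus of order $\sqrt{\log n}$ for normal components, $\log n$ for Laplace components and $n^{1/(\nu+2)}$ for Student-$t_\nu$ components. In the first two cases we also find the constant. In the normal case we find the optimal spectral gap, again with its constant (Theorem 8).

The upper bound (Theorem 2) requires neither independence nor smoothness of the target. The matching sampler selects components at random so that, given the selection, they follow a wide density with little Fisher information. It then applies the rule of [3] to them.

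Section 2 defines the class of samplers and Section 3 discusses earlier work. The bound is proved in Section 4 and reached in Section 5. Section 6 treats the spectral gap, and Section 7 returns to location and scale hierarchies.

## 2. Framework

Let $\mathbf X\in\mathbb R^n$, and let $\Theta$ collect the mixing components. These take values in any standard Borel space, and may include variables added only for the purpose of sampling. The target is the joint law of $(\Theta,\mathbf X)$, and all chains start in stationarity. Let $\sigma_1,\dots,\sigma_n\ge0$ be measurable functions of $\Theta$.

**Algorithm 1 (diagonal local variances).**

*1) Update $\Theta$ by a Markov kernel that leaves $\mathbf X$ fixed and preserves the target.*

*2) Propose $Y_i=X_i+\delta_i$, where $\delta_i=\sigma_i(\Theta)Z_i$ and the $Z_i$ are independent $\mathcal N(0,1)$.*

*3) Set $\mathbf X'=\mathbf Y$ with probability $\alpha=\alpha(\Theta,\mathbf X,\mathbf Y)$, and $\mathbf X'=\mathbf X$ otherwise.*

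We only ask that $\alpha$ satisfy detailed balance: for all bounded measurable $H$,
$$\mathbb E[\alpha H(\Theta,\mathbf X,\mathbf Y)]=\mathbb E[\alpha H(\Theta,\mathbf Y,\mathbf X)]. \tag{2}$$
The Metropolis rule for the conditional density of $\mathbf X$ given $\Theta$ is the main example.

For a nonzero $g\in C_c^\infty(\mathbb R)$, the efficiency of the sampler is
$$D(g)=\sum_{i=1}^n\mathbb E\big[(g(X_i')-g(X_i))^2\big].$$
Taking $g(x)=x$ would give the expected squared jumping distance. Compact support prevents a few outlying components from dominating the measure.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $Z$ for a standard normal variable, and $q_\sigma$ for the $\mathcal N(0,\sigma^2I)$ density. Let $\hat\ell\approx2.38$ maximize $2\ell^2\Phi(-\ell/2)$, and put
$$\hat a=2\Phi(-\hat\ell/2)\approx0.234,\qquad \hat\upsilon=\hat\ell^2\hat a=8\max_{u\ge0}u\,\Phi(-\sqrt u)\approx1.33 .$$

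## 3. Earlier work on optimal scaling

### 3.1. Results on the time scale $n$

For smooth product targets, Roberts, Gelman and Gilks [14] obtain a Langevin limit on the time scale $n$. Its optimal speed is $\hat\upsilon$ divided by the Fisher information of $f$. Inhomogeneous scales, proposal shapes and dependent targets are studied in [15, 2, 12, 20].

Neal and Roberts [11] show that updating a uniformly chosen fraction of the components does not change the optimal speed. Randomizing the step size does not change its order [7]. For the standard normal target, the best spectral gap of the isotropic RWM has order $1/n$ [1]. I am not aware of an earlier bound that covers all diagonal local variances, or of a sampler in this class that improves on the time scale $n$ for such targets.

### 3.2. Ideas used below

Selecting a component with probability proportional to the ratio of a flattened density to its true density is the mechanism of the tempered Gibbs sampler of Zanella and Roberts [21]. That sampler updates one component at a time and uses importance weights. Here the mechanism builds a block for an exact RWM step.

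Diffusion coefficients proportional to $1/f$ appear in [16]. Lelièvre et al. [9] show that they are optimal in a homogenization limit, under a normalization chosen in advance. In our setting the normalization comes from the acceptance step.

The use of exchangeability to compute RWM efficiencies follows Sherlock and Roberts [18]. The trial score in Section 4 is modelled on the variational treatment of minimal Fisher information in [8].

## 4. A bound on efficiency

Let $N(R)=\sum_{i=1}^n\mathbb P(|X_i|>R)$.

**Theorem 2.** *For every $g\in C_c^\infty(\mathbb R)$ and $\varepsilon>0$, there is a constant $C=C(g,\varepsilon)$ with the following property. For every $n$, every target, every instance of Algorithm 1 and every $R\ge1$,*
$$D(g)\le\Big(\frac{\hat\upsilon}{8}+\varepsilon\Big)R\int g'(x)^2dx+C\Big(1+\frac{N(R)}{R}\Big). \tag{3}$$

Both sides of (3) are averages over $\Theta$. We may therefore condition on $\Theta$ and treat the $\sigma_i$ as constants. Since $N$ is nonincreasing, it also suffices to consider $R\ge R_0(g,\varepsilon)$.

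Normalize $\int g'^2=1$, let $g$ be supported in $[-b,b]$ with $b\ge1$, and write $N=N(R)$. Fix $\eta\in(0,1/4)$ and a threshold $M\ge b$. Split $D(g)=D_{\mathcal A}+D_{\mathcal B}$ according to
$$\mathcal A=\{i:\sigma_i>M\},\qquad \mathcal B=\{i:\sigma_i\le M\}.$$

### 4.1. Large proposal variances

Put $m=|\mathcal A|$ and $a=\mathbb E\alpha$.

**Lemma 3.** *For any constants $c_i>0$,*
$$\mathbb E\Big[\alpha\sum_{i\in\mathcal A}\frac{\sigma_i}{c_i}\,\mathbb P(|Y_i|\le c_i\mid\mathbf X)\Big]\le2\sqrt{am}.$$

*Proof.* Let $S_i(x)=\max\{-1,\min\{1,x/c_i\}\}$ and $T=\frac12\sum_{i\in\mathcal A}Z_i\{S_i(X_i)+S_i(Y_i)\}$. Exchanging $\mathbf X$ and $\mathbf Y$ changes the sign of $T$, so $\mathbb E[\alpha T]=0$ by (2). Given $\mathbf X$, the $m$ terms of $T$ are independent with variances at most 1. Hence
$$\mathbb E[\alpha\,\mathbb E(T\mid\mathbf X)]=\mathbb E[\alpha\{\mathbb E(T\mid\mathbf X)-T\}]\le\sqrt{am}.$$
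By Gaussian integration by parts, $\mathbb E(T\mid \mathbf X)$ is half the sum in the statement. □

First take $c_i=R+\sigma_i$. When $|X_i|\le R$, the $i$th term is at least $\frac23M/(R+M)$. Thus $am-N\le3(1+R/M)\sqrt{am}$, which gives
$$\sqrt{am}\le\sqrt N+3+3R/M. \tag{4}$$

Next let $V=\#\{i\in\mathcal A:|Y_i|\le b\}$ and $\mu=\mathbb E(V\mid\mathbf X)$. For $u\in\mathbb R$ and $0<t\le1$,
$$\mathbb P(|u+Z|\le t)=2\phi(u)\int_0^te^{-s^2/2}\cosh(us)\,ds\le2t\,\mathbb P(|u+Z|\le1).$$
Apply this with $t=b/\sigma_i$, and then Lemma 3 with $c_i=\sigma_i$. We obtain $\mathbb E[\alpha\mu]\le4b\sqrt{am}/M$.

The elementary inequality
$$(x-c)_+\le x^2/(4c)\qquad(c>0) \tag{5}$$
and $\operatorname{Var}(V\mid\mathbf X)\le\mu$ give $\mathbb E(V-2\mu)_+\le1/4$. A component contributes to $D_{\mathcal A}$ only if $X_i$ or $Y_i$ lies in $[-b,b]$. By (2),
$$D_{\mathcal A}\le4\|g\|_\infty^2\,\mathbb E[\alpha V]\le\|g\|_\infty^2\big(1+32b\sqrt{am}/M\big).$$
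Insert (4) and use $2\sqrt N\le R+N/R$. Choosing $M=M(g,\eta)$ large enough, we get
$$D_{\mathcal A}\le\eta R+C(1+N/R). \tag{6}$$
In the rest of the proof, $C$ denotes constants that depend only on $g$ and $\eta$.

### 4.2. Small proposal variances

Set $L=(1+2\eta)R$ and $G(x)=\int_{-\infty}^xg'^2-\frac12$. Let $\rho$ be the odd Lipschitz function with
$$\rho'(x)=2(L-|x|)^{-2}\,\mathbb 1\{|x|<(1+\eta)R\},$$
and define the trial score $s=\rho+4G/L$. For $|x|<(1+\eta)R$ we have $|\rho(x)|=2/(L-|x|)-2/L$. Since $|G|\le\frac12$, it follows that
$$s(x)^2\le2\rho'(x)\ \text{ for }|x|\le R,\qquad |s|\le2/(\eta R)\ \text{ everywhere}. \tag{7}$$

Consider the antisymmetric statistic $T=\frac12\sum_{i\in\mathcal B}\delta_i\{s(X_i)+s(Y_i)\}$. By Cauchy–Schwarz, $(g(y)-g(x))^2\le(y-x)(G(y)-G(x))$. As $\rho$ is nondecreasing, $T\ge W+A+Q$, where
$$W=\sum_{i\in\mathcal B}\delta_is(X_i),\qquad A=\frac2L\sum_{i\in\mathcal B}(g(Y_i)-g(X_i))^2,\qquad Q=\sum_{i\in\mathcal B,\,|X_i|\le R}Q_i,$$
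and $Q_i=\frac12\delta_i\{\rho(Y_i)-\rho(X_i)\}\ge0$. The statistic $A$ is symmetric, so (2) gives $\mathbb E[\alpha A;T>0]=\mathbb E[\alpha A;T<0]$. Therefore
$$D_{\mathcal B}=\tfrac L2\,\mathbb E[\alpha A]\le L\,\mathbb E[A;\,W+A+Q\le0]. \tag{8}$$

Now condition on $\mathbf X$, and denote conditional means by bars. Then $W\sim\mathcal N(0,v)$ with $v=\sum_{i\in\mathcal B}\sigma_i^2s(X_i)^2$. Write $v=v_0+v_1$, where $v_1$ collects the terms with $|X_i|>R$. By (7), the unconditional mean of $v_1$ is at most $CN/R^2$.

Suppose that $i\in\mathcal B$ and $|X_i|\le R$. On the event $|Z_i|\le\sqrt R$, the ratio $\rho'(Y_i)/\rho'(X_i)$ tends to 1 uniformly as $R\to\infty$. For large $R$, integration by parts thus gives
$$\bar Q_i=\tfrac12\sigma_i^2\,\overline{\rho'(Y_i)}\ge\tfrac12(1-\eta)\sigma_i^2\rho'(X_i).$$
By (7), $\bar Q\ge(1-\eta)v_0/4$. Moreover $\overline{Q_i^2}\le3\sigma_i^4/(\eta R)^4\le C\bar Q_i/R^2$, and the terms of $A$ lie in $[0,C/R]$. With $U=A+Q$, we deduce
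$$\operatorname{Var}(A\mid\mathbf X)\le C\bar A/R,\qquad\operatorname{Var}(U\mid\mathbf X)\le C\bar U/R.$$

We may assume $\bar A>0$. Inequality (5) bounds the conditional mean of $(A-(1+\eta)\bar A)_+$ by $C/R$. Chebyshev's inequality gives the same bound for $\bar A\,\mathbb P(U<(1-\eta)\bar U\mid\mathbf X)$. Hence
$$\mathbb E[A;\,W+U\le0\mid\mathbf X]\le C/R+(1+\eta)\bar A\;\mathbb P\big(W\le-(1-\eta)\bar U\mid\mathbf X\big). \tag{9}$$

If $v_1>4\eta\bar A$, the last term is at most $Cv_1$. Otherwise,
$$\bar U\ge\bar A+(1-\eta)v_0/4\ge(1-\eta)(\bar A+v/4)\ge(1-\eta)\sqrt{\bar Av}.$$
In that case the last term of (9) is at most
$$(1+\eta)\bar A\,\Phi\big(-(1-\eta)^2\sqrt{\bar A}\big)\le\frac{1+\eta}{(1-\eta)^4}\,\frac{\hat\upsilon}8 .$$
Returning to (8),
$$D_{\mathcal B}\le\frac{(1+2\eta)(1+\eta)}{(1-\eta)^4}\,\frac{\hat\upsilon}{8}R+C(1+N/R).$$
Adding (6) and taking $\eta$ small proves Theorem 2. □

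### 4.3. A lower bound on the number of iterations

The bound on one step extends to many steps, even when $\Theta$ is updated non-reversibly. The proof uses the forward–backward martingales of [10].

**Proposition 4.** *Suppose that $\mathbf X$ has a conditional density given $\Theta$, and that $\alpha$ is the Metropolis rule. Then, for every $j\ge1$,*
$$\sum_{i=1}^n\mathbb E\big[(g(X_i[j])-g(X_i[0]))^2\big]\le2jD(g).$$

*Proof.* Let $K$ be the operator of steps 2 and 3, acting on $L^2$ of the target. It is self-adjoint. It is also positive semidefinite (see [17]), because Gaussian convolution is, and $\min(u,v)=\int_0^\infty\mathbb 1\{u>t\}\mathbb 1\{v>t\}dt$.

Let $F=g(x_i)$ and $H=2(I+K)^{-1}F$. For a $K$-step from $\xi$ to $\xi'$,
$$F(\xi')-F(\xi)=\tfrac12\{H(\xi')-KH(\xi)\}-\tfrac12\{H(\xi)-KH(\xi')\}.$$
Along the chain, the first braces are forward martingale differences and the second are backward martingale differences. Each has variance
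$$\langle H,(I-K^2)H\rangle\le4\langle F,(I-K)F\rangle=2\,\mathbb E\big[(g(X_i')-g(X_i))^2\big].$$
Step 1 does not change $F$. Sum over the $j$ iterations, use the triangle inequality in $L^2$, and then sum over $i$. □

If all marginals have density $f$, the average lag-$j$ autocorrelation of the $g(X_i)$ is therefore at least $1-jD(g)/(n\operatorname{Var}_fg)$. Decorrelation requires at least of order $n/D(g)$ iterations.

## 5. Reaching the bound

### 5.1. The sampler and its diffusion limit

Let $X_1,\dots,X_n$ be i.i.d. with a density $f$ that is continuous, positive, even and nonincreasing in $|x|$. Fix $\gamma\in[0,1)$, and let $w$ be the probability density proportional to $(1-\max\{|u|,\gamma\})_+^2$. Direct integration gives
$$w(0)\le\tfrac32,\qquad \frac{w(0)}J=\frac{1-\gamma}8,\qquad\text{where }J=\int_{-1}^1\frac{w'^2}{w}.$$
The best choice is $\gamma=0$; a flat top will be convenient in Section 6.

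Choose $R=R_n$ and $k=k_n$ such that
$$R\to\infty,\qquad k/R^2\to\infty,\qquad 2k\le nRf(R). \tag{10}$$
This is possible whenever $R\to\infty$ and $nf(R)/R\to\infty$. Define
$$p(x)=\frac{k\,w(x/R)}{nRf(x)}\le1,\qquad\sigma^2=\frac{\hat\ell^2R^2}{kJ}\to0 .$$

**Algorithm 5.**

*1) Given $\mathbf X$, draw independent $\Theta_i\sim\mathrm{Bernoulli}(p(X_i))$.*

*2) Propose $Y_i=X_i+\sigma\Theta_iZ_i$.*

*3) Accept with probability $\alpha=1\wedge e^\Lambda$, where $\Lambda=\sum_{i:\Theta_i=1}\log\{w(Y_i/R)/w(X_i/R)\}$.*

Marginally, the $\Theta_i$ are i.i.d. Bernoulli$(k/n)$. Given $\Theta$, the components are independent, and those with $\Theta_i=1$ have density $w(x/R)/R$. Step 3 is thus the Metropolis rule, and this is an instance of Algorithm 1. The variance $\sigma^2$ is the local variance of [3] for $k$ components with Fisher information $J/R^2$. An iteration costs $O(n)$ operations.

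**Theorem 6.** *Assume (10), and let $\kappa=(1-\gamma)\hat\upsilon/8$. For Algorithm 5, as $n\to\infty$,*
$$\mathbb E\alpha\to\hat a,\qquad D(g)/R\to\kappa\int g'^2\quad\text{for all }g\in C_c^\infty(\mathbb R).$$
*Furthermore, $W_n(t)=X_1[\lfloor nt/R\rfloor]$ converges weakly in the Skorokhod topology to the solution of*
$$dW(t)=\sqrt{\kappa/f(W(t))}\;dB(t),\qquad W(0)\sim f, \tag{11}$$
*where $B$ is a Brownian motion.*

*Proof.* The function $\sqrt w$ is Lipschitz and compactly supported. The family of densities $w(u+tz)\phi(z)$ is therefore differentiable in quadratic mean at $t=0$, with score $z\psi(u)$, where $\psi=w'/w$, and information $J$. For such a family, the log-likelihood ratio of $m$ observations at $t=h_m/\sqrt m$, with $h_m\to h$, equals $hm^{-1/2}\sum Z_i\psi(U_i)-h^2J/2+o_P(1)$ [19, Theorem 7.2].

Here $t=\sigma/R$, and $\sum\Theta_i/k\to1$ in probability. Consequently,
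$$\Lambda=\frac\sigma R\sum_{i:\Theta_i=1}Z_i\psi(X_i/R)-\frac{\hat\ell^2}2+o_P(1).$$
Given $(\Theta,\mathbf X)$, the first term is exactly normal. Its variance tends to $\hat\ell^2$ in probability, by the law of large numbers. Hence $\mathbb E(\alpha\mid\mathbf X)\to\hat a$ in $L^1$. The same holds for $a_-=\mathbb E(1\wedge e^{\Lambda_-}\mid\mathbf X)$, where $\Lambda_-$ omits the first component. Note that $a_-$ is independent of $X_1$.

Let $\mathcal G_ng(\mathbf X)=\frac nR\mathbb E[g(X_1')-g(X_1)\mid\mathbf X]$ and $r=w(Y_1/R)/w(X_1/R)$. Then
$$\mathcal G_ng(\mathbf X)=\frac{\hat\ell^2\,w(X_1/R)}{J\sigma^2f(X_1)}\;\mathbb E\big[(g(Y_1)-g(X_1))(1\wedge re^{\Lambda_-})\mid\mathbf X,\Theta_1=1\big].$$
We have $|1\wedge rx-1\wedge x|\le|r-1|$ for $x\ge0$. Replacing $r$ by 1 thus causes an $L^1$ error of at most
$$\frac{\hat\ell^2}{J\sigma^2}\,\mathbb E\int|g(x+\sigma Z)-g(x)|\,\Big|w\Big(\frac{x+\sigma Z}R\Big)-w\Big(\frac xR\Big)\Big|\,dx=O(1/R).$$
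After this replacement, the expectation factors into $a_-$ and $\mathbb Eg(x+\sigma Z)-g(x)$ evaluated at $x=X_1$. The latter, divided by $\sigma^2$, converges to $g''/2$ in $L^1(dx)$. We conclude that
$$\mathbb E\big|\mathcal G_ng(\mathbf X)-\mathcal Gg(X_1)\big|\to0,\qquad \mathcal Gg=\frac{\kappa g''}{2f}. \tag{12}$$
By stationarity, $D(g)/R=-2\,\mathbb E[g(X_1)\mathcal G_ng(\mathbf X)]\to\kappa\int g'^2$.

It remains to prove weak convergence. By (12) and stationarity, $g(W_n(t))-\int_0^t\mathcal Gg(W_n(s))ds$ differs from a martingale by a process whose supremum on $[0,T]$ tends to 0 in $L^1$.

Take $g=\chi(\cdot/b)$, where $\chi$ is a smooth cutoff equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Then $\mathbb E|\mathcal Gg(X_1)|=O(1/b)$, and optional stopping yields
$$\limsup_n\mathbb P\Big(\sup_{t\le T}|W_n(t)|\ge2b\Big)\le\mathbb P(|X_1|>b)+O(T/b).$$
This is compact containment. Since each $\mathcal Gg$ is bounded and continuous, $(W_n)$ is relatively compact, and its limit points solve the martingale problem for $\mathcal G$ [5, Theorems 3.9.1, 3.9.4 and 4.8.10]. That problem is well posed: the diffusion coefficient is continuous and positive, and the solution is a non-explosive time change of Brownian motion. □

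### 5.2. Optimal efficiency

Let $D_n^*(g)$ be the supremum of $D(g)$ over all instances of Algorithm 1 in which the $X_i$ are marginally i.i.d. with density $f$. Recall $r_n$ from (1); it tends to infinity.

**Corollary 7.** *Let $f$ be as in Section 5.1, and let $g\in C_c^\infty(\mathbb R)$ be nonzero.*

*(i) If $\int_x^\infty f=O(xf(x))$ as $x\to\infty$, then $D_n^*(g)$ has exact order $r_n$.*

*(ii) If $f(tx)/f(x)\to0$ as $x\to\infty$ for every $t>1$, then $D_n^*(g)\sim\frac{\hat\upsilon}8\,r_n\int g'^2$.*

*Proof.* (i) We have $N(r_n)=O(r_n^2)$, so Theorem 2 gives $D_n^*(g)=O(r_n)$. Suppose that $D_n^*(g)=o(r_n)$ along a subsequence. Choose $R\to\infty$ with $R=o(r_n)$ and with $D_n^*(g)=o(R)$ along that subsequence. Then $nf(R)/R\ge r_n/R\to\infty$, which contradicts Theorem 6.

(ii) Fix $t>1$. For $R=r_n/t$ we have $nf(R)/R\to\infty$, so Theorem 6 applies with $\gamma=0$.

For the upper bound, write $\bar F(x)=\int_x^\infty f$. The assumption gives $\bar F(tx)=t\int_x^\infty f(ty)dy=o(\bar F(x))$. Also $\bar F(x)\le(t-1)xf(x)+\bar F(tx)$. Hence $\bar F(tx)=o(xf(x))$, and $N(tr_n)=o(r_n^2)$. Apply Theorem 2 with $R=tr_n$, and let $t\downarrow1$ and $\varepsilon\downarrow0$. □

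Part (ii) covers the normal density, with $r_n\sim\sqrt{2\log n}$, and the standard Laplace density, with $r_n\sim\log n$. In these cases (11) is the optimal limit for all test functions simultaneously.

Part (i) covers the Student-$t_\nu$ density, for which $r_n$ has order $n^{1/(\nu+2)}$. There Theorem 6 gives a diffusion limit for every $R\to\infty$ with $R=o(r_n)$.

## 6. Normal components: the optimal spectral gap

Algorithm 5 never moves a component that lies outside $[-R,R]$. We now show that, for normal components, occasional ordinary RWM steps repair this, and that the gain then extends to every function of $\mathbf X$.

Suppose that step 1 of Algorithm 1 draws $\Theta$ from its full conditional distribution. Then $\mathbf X$ is a reversible Markov chain, with spectral gap
$$\inf_F\frac{\mathcal E(F)}{\operatorname{Var}F(\mathbf X)},\qquad\mathcal E(F)=\tfrac12\,\mathbb E\big[(F(\mathbf X')-F(\mathbf X))^2\big].$$
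Let $\mathrm{Gap}_n^*$ be the supremum of this gap over all such samplers with $\mathbf X\sim\mathcal N(0,I_n)$. Define
$$\lambda=\inf\Big\{\frac{\int h'(x)^2dx}{\operatorname{Var}h(Z)}:\ h\text{ nonconstant and locally absolutely continuous},\ h'\in L^2(dx)\Big\}.$$
The Gaussian Poincaré inequality and the choice $h=\Phi$ show that $\sqrt{2\pi}\le\lambda\le6/\sqrt\pi$.

**Theorem 8.** *As $n\to\infty$,*
$$\mathrm{Gap}_n^*\sim\frac{\hat\upsilon\lambda}{16}\,\frac{\sqrt{2\log n}}{n}.$$

### 6.1. Two smoothing lemmas

Let $\mathcal E_0$ be the Dirichlet form of the ordinary RWM with proposal variance $1/n$. Norms are taken in $L^2(\mathcal N(0,I_n))$. The first lemma is a functional counterpart of the close coupling argument in [1].

**Lemma 9.** *For every bounded $F$ there is a $C^1$ function $\tilde F$ such that*
$$\|F-\tilde F\|^2+n^{-1}\|\nabla\tilde F\|^2\le C\mathcal E_0(F),$$
*where $C$ is an absolute constant.*

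*Proof.* Put $\tau=(n+1)^{-1/2}$, $z=(y-x)/\tau$ and $u=(x\cdot z-1)/\sqrt{1+|x|^2}$. Fix a smooth $h:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,-1]$ and 0 on $[0,\infty)$. Let
$$K(x,y)=q_\tau(y-x)h(u)^2.$$

When $x\cdot z\le1$, the RWM acceptance probability is at least $e^{-1-|y-x|^2/2}$. Also $q_{1/\sqrt n}(y-x)e^{-|y-x|^2/2}\ge e^{-1/2}q_\tau(y-x)$. The density of accepted moves is thus at least $e^{-3/2}K$. Hence
$$d(x)=\int K(x,y)(F(y)-F(x))^2dy$$
satisfies $\mathbb Ed(\mathbf X)\le C\mathcal E_0(F)$.

Since $x\cdot z\le-|x|$ implies $u\le-1$, the mass $m(x)=\int K\,dy$ is at least $\Phi(-1)$. Set $\tilde F(x)=m(x)^{-1}\int K(x,y)F(y)\,dy$. Then $(\tilde F-F)^2\le d/m$.

For a unit vector $e$, differentiation in $x$ gives $\partial_e\tilde F=m^{-1}\int\partial_eK\,(F(y)-\tilde F(x))\,dy$. By Cauchy–Schwarz,
$$(\partial_e\tilde F)^2\le4m^{-2}d\int(\partial_e\sqrt K)^2dy,\qquad \partial_e\sqrt K=\sqrt{q_\tau}\,\Big\{\frac{e\cdot z}{2\tau}h(u)+h'(u)\partial_eu\Big\}.$$
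On $-1\le u\le0$ we have $|\partial_eu|\le|e\cdot z|+1/\tau+1$. The last integral is therefore at most $Cn$, and $|\nabla\tilde F|^2\le Cnd$. □

The second lemma is a nonlocal Poincaré inequality in the spirit of [13].

**Lemma 10.** *Let $I=[-b,b]$. As $b\to\infty$ and $\sigma\to0$, uniformly in $h\in L^2(I)$,*
$$\inf_c\int_I(h-c)^2\phi\le\frac{1+o(1)}\lambda\,E(h),\qquad E(h)=\sigma^{-2}\iint_{I\times I}q_\sigma(y-x)(h(y)-h(x))^2dx\,dy.$$

*Proof.* Extend $h$ by reflection at $\pm b$. Let $\delta=\sigma Z$ and $s^2=\mathbb E[\delta^2;|\delta|\le1]$, so that $s\sim\sigma$. Let $\tilde h$ be the convolution of $h$ with the probability density $\sigma^2s^{-2}(q_\sigma-q_\sigma(1))_+$. Then
$$\tilde h'(x)=s^{-2}\,\mathbb E[\delta\{h(x+\delta)-h(x)\};|\delta|\le1].$$
With $d(x)=\mathbb E[(h(x+\delta)-h(x))^2;|\delta|\le1]$, we obtain $\tilde h'^2\le d/s^2$ and $(\tilde h-h)^2\le\sigma^2d/s^2$.

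Let $I'=[1-b,b-1]$. We have $\int_{I'}d\le\sigma^2E(h)$. Reflection into $I$ only shortens distances, so $\int_Id\le2\sigma^2E(h)$.

Let $h_1$ equal $\tilde h$ on $I'$, extended by constants. The definition of $\lambda$ gives $\operatorname{Var}h_1(Z)\le(1+o(1))E(h)/\lambda$. On $I\setminus I'$, whose Gaussian measure tends to 0, we have $(\tilde h-h_1)^2=O(E(h))$. Finally, $\int_I(\tilde h-h)^2=O(\sigma^2E(h))$. The triangle inequality concludes the proof. □

### 6.2. Proof of Theorem 8

*Upper bound.* Testing with the functions $g(x_i)$ bounds the gap by $D(g)/(2n\operatorname{Var}g(Z))$. Apply Corollary 7(ii) and minimize over $g$. The infimum over $C_c^\infty$ equals $\lambda$. To see this, truncate the values of $h$, multiply by $\chi(\cdot/t)$, whose derivative has squared $L^2$ norm $O(1/t)$, and mollify.

*The sampler for the lower bound.* Fix $\gamma,\varepsilon\in(0,1)$. Define $R$ by $n\phi(R)=R^{10}$, and let $k=R^3$. Then (10) holds for large $n$, and
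$$R\sim\sqrt{2\log n},\qquad\sigma^2=O(1/R),\qquad p_{\max}:=\sup p=O(R^{-8}).$$
Add a coin to $\Theta$, so as to run Algorithm 5 with probability $1-\varepsilon$ and the ordinary RWM with probability $\varepsilon$. The Dirichlet form is $\mathcal E=(1-\varepsilon)\mathcal E_1+\varepsilon\mathcal E_0$, where $\mathcal E_1$ is that of Algorithm 5.

Consider, along any subsequence, bounded functions $F=F_n$ with mean 0, variance 1 and $\mathcal E(F)=O(R/n)$. It suffices to prove that
$$\mathcal E_1(F)\ge(1-o(1))\,\frac{(1-\gamma)\hat\upsilon\lambda}{16}\,\frac Rn , \tag{13}$$
since $\gamma$ and $\varepsilon$ are arbitrary. Lemma 9 provides $\tilde F$ with
$$\|F-\tilde F\|\to0,\qquad\|\nabla\tilde F\|^2=O(R). \tag{14}$$
Below, $\mathbf Y$ and $\alpha$ refer to Algorithm 5. The Efron–Stein, entropy and Gaussian log-Sobolev inequalities that we use can be found in [4].

*Step 1: $F$ does not concentrate on states with low acceptance.* Let $a(\mathbf x)=\mathbb E(\alpha\mid\mathbf X=\mathbf x)$. Replacing $x_i$ by $x_i'$ changes $a$ by at most $p(x_i)+p(x_i')$, because an unselected component does not affect $\alpha$. The Doob martingale of $a(\mathbf X)$ thus has increments bounded by $c=2p_{\max}$, and total conditional variance at most $v=4kp_{\max}=O(R^{-5})$.

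Freedman's inequality [6] bounds the probability of a downward deviation $t$ by $\exp\{-t^2/(2v+2ct/3)\}$. Hence the event $S=\{a(\mathbf X)\le\mathbb E\alpha-1/R\}$ has probability at most $e^{-c_0R^3}$, for some $c_0>0$. The entropy and log-Sobolev inequalities give
$$c_0R^3\,\mathbb E[\tilde F^2;S]\le\operatorname{Ent}(\tilde F^2)+\|\tilde F\|^2\log2\le2\|\nabla\tilde F\|^2+O(1)=O(R).$$
By (14), $\mathbb E[F^2;S]\to0$. Together with Theorem 6, this yields
$$\mathbb E[\alpha F(\mathbf X)^2]\ge\hat a-o(1). \tag{15}$$

*Step 2: $F$ is nearly uncorrelated with the components that decide acceptance.* Let $b=\gamma R$ and $I=[-b,b]$. Set $\Omega_i=*$ if both $X_i$ and $Y_i$ lie in $I$, and $\Omega_i=(X_i,Y_i)$ otherwise. The $\Omega_i$ are i.i.d. Since $w(\cdot/R)$ is constant on $I$, the acceptance probability $\alpha$ is a function of $\Omega=(\Omega_1,\dots,\Omega_n)$.

Let $h$ be a function of one variable with $\mathbb Eh(X_1)=0$. Cauchy–Schwarz on the event $\{\Omega_1\ne*\}$ gives
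$$\operatorname{Var}\mathbb E(h(X_1)\mid\Omega_1)\le\mathbb E[h(X_1)^2;\Omega_1\ne*]\big/\mathbb P(\Omega_1=*).$$
Moreover,
$$\mathbb P(\Omega_1\ne*\mid X_1=x)\le\mathbb 1\{|x|>b-1\}+3\sigma^4=O\big((1+x^2)/R^2\big).$$
Integration by parts gives $\mathbb E[Z^2h(Z)^2]\le2\mathbb Eh(Z)^2+4\mathbb Eh'(Z)^2$. With the Poincaré inequality, the variance above is therefore $O(R^{-2})\,\mathbb Eh'(Z)^2$.

By the Efron–Stein and Jensen inequalities,
$$\operatorname{Var}\mathbb E(\tilde F\mid\Omega)\le\sum_i\mathbb E\operatorname{Var}\big(\mathbb E(\tilde F\mid\mathbf X_{-i},\Omega_i)\mid\mathbf X_{-i}\big)=O(R^{-2})\|\nabla\tilde F\|^2\to0 .$$
Thus $\mathbb E(F(\mathbf X)\mid\Omega)\to0$ in $L^2$. From (15),
$$\mathbb E[\alpha\operatorname{Var}(F(\mathbf X)\mid\Omega)]=\mathbb E\big[\alpha\{F(\mathbf X)-\mathbb E(F(\mathbf X)\mid\Omega)\}^2\big]\ge\hat a-o(1). \tag{16}$$

*Step 3: the remaining components move independently.* On $I$, the product $p\phi$ equals the constant $\beta=kw(0)/(nR)$. Given $\Omega$, the pairs $(X_i,Y_i)$ with $\Omega_i=*$ are i.i.d. Their law is proportional to $\beta q_\sigma(y-x)\,dx\,dy$ on $I\times I$, plus a measure on the diagonal.

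This law is symmetric, and defines a positive semidefinite Markov operator. Before normalization, its marginal density is at most $\phi$. By Lemma 10, its spectral gap $\Gamma$ satisfies
$$\Gamma\ge(1-o(1))\frac{\beta\sigma^2\lambda}2=(1-o(1))\frac{(1-\gamma)\hat\ell^2\lambda}{16}\,\frac Rn. \tag{17}$$

Every tensor power of this operator has norm at most $1-\Gamma$ on centred functions. Given $\Omega$, the correlation between $F(\mathbf X)$ and $F(\mathbf Y)$ is thus at most $1-\Gamma$, so that
$$\mathbb E[(F(\mathbf Y)-F(\mathbf X))^2\mid\Omega]\ge\Gamma\{\operatorname{Var}(F(\mathbf X)\mid\Omega)+\operatorname{Var}(F(\mathbf Y)\mid\Omega)\}.$$
Multiply by $\alpha/2$ and take expectations. Exchanging $\mathbf X$ and $\mathbf Y$ exchanges the two conditional variances, so by (2) they contribute equally. This gives
$$\mathcal E_1(F)\ge\Gamma\,\mathbb E[\alpha\operatorname{Var}(F(\mathbf X)\mid\Omega)].$$
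Since $\hat\ell^2\hat a=\hat\upsilon$, (16) and (17) prove (13). □

## 7. Location and scale hierarchies

Consider the targets of [3, Section 7]. There $X_i=M_i(\xi)+C_i(\xi)U_i$, where $\xi$ collects the original mixing components and the $U_i$ are i.i.d. with density $f$, independently of $\xi$. Let $\Theta$ contain $\xi$, possibly along with other variables. A block update of $\mathbf X$ with standard deviations $\sigma_i$ is then a block update of $\mathbf U$ with standard deviations $\sigma_i/C_i(\xi)$, and conversely.

Measure the efficiency of the block update on the standardized components $U_i$. Its supremum is then exactly $D_n^*(g)$. When $f$ satisfies the assumptions of Corollary 7, that result applies without change, and Algorithm 5 is used with proposal variances $\sigma^2\Theta_iC_i(\xi)^2$.

In comparison, the variances $\ell^2C_i(\xi)^2/n$ of [3] give $D(g)\le\ell^2\|g'\|_\infty^2$. For the normal-gamma-Student model of [3, Section 6.3], where $\nu=7$, the block update can thus be made more efficient by a factor of order $n^{1/9}$, and by no larger order. This statement concerns the block update only; it does not address how fast $\xi$ itself mixes.

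## 8. Discussion

The time scale $n$ is not a barrier for RWM-within-Gibbs with diagonal Gaussian proposals, once mixing components may be added to the model. For the i.i.d. targets of Corollary 7, the barrier is $n/r_n$. Heavier tails allow larger gains, because they provide enough outlying components to form a wide conditional density. The acceptance rate 0.234 remains valid for the sampler constructed here, although the optimal limit is no longer the usual Langevin diffusion.

These results are asymptotic, and for light tails the gain grows slowly. As in [3], they concern a block that is accepted or rejected as a whole; they do not restrict samplers that make a separate decision for each component. The exact constant for polynomial tails, and the optimal spectral gap for non-normal components, remain open. Non-diagonal covariances and MALA proposals are not covered by Theorem 2.
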